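# Distributed Unknown Input Observers: A Short Convergence Proof by a Single Quadratic Form

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a short convergence proof for the continuous-time distributed unknown input observer (DUIO) of Zhao, Yang, Parisini and Chen. We keep their setting: a linear time-invariant plant, a connected undirected graph, bounded unknown inputs, local conditioned invariant subspaces with trivial intersection, and their bound on the linear coupling gains. One quadratic Lyapunov function in the original error coordinates gives exponential convergence, with no change of basis and no cascade argument. Their printed bound on the discontinuous gains is insufficient in general, as a two-node example shows. We prove the theorem with the exact bound, which covers every valid case of the printed statement. We also give short proofs of their subspace construction and, under their discrete-time joint condition, of their discrete-time error bound.

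**Index Terms—** Distributed state estimation, unknown input observers, geometric approach, Lyapunov functions.

## I. Introduction

When the sensors and actuators of a plant are spread over a network, each node sees only part of the output and part of the input. Consider a plant in continuous or discrete time,

$$\dot x=Ax+Bu, \tag{1}$$

$$x(t+1)=Ax(t)+Bu(t), \tag{2}$$

with $x\in\mathscr X=\mathbb R^n$. Node $i\in\{1,\dots,N\}$ measures $y_i$ and knows a subvector $u_i$ of $u$. The other entries of $u$ form its unknown input $\bar u_i$:

$$y_i=C_ix,\qquad Bu=B_iu_i+\bar B_i\bar u_i. \tag{3}$$

A DUIO lets every node estimate all of $x$ from $u_i$, $y_i$ and messages from its neighbors.

### A. Survey of Related Work

The DUIOs of [4], [5] require at every node that

$$\operatorname{rank}(C_i\bar B_i)=\operatorname{rank}\bar B_i. \tag{4}$$

Zhao, Yang, Parisini and Chen [1] replace (4) by one joint condition on certain subspaces $\mathscr W_{g,i}^*$. Their central result, [1, Theorem 2], is the convergence of the resulting continuous-time observer. An earlier version appears in [2], and a variant in [3].

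The proof in [1], [2] has four stages:

1. An orthogonal change of basis makes the linear part of the error dynamics block triangular.
2. The stable block is discarded.
3. Positive definiteness of a restricted Laplacian is imported from [6, Lemma 4].
4. A Lyapunov estimate is made for the remaining block.

The discarded block also enters the argument of a sign function, where a small perturbation need not have a small effect. A complete proof along these lines therefore needs an additional argument.

Cao and Yin [7], [8] study related observers with adaptive gains. The Lyapunov function in [8] weights the consensus signal by the inverse of the restricted Laplacian. The later paper [9] treats a linear output-feedback scheme without the sign term, again by block triangularization.

The ingredients used below are classical. Pairing a Laplacian-weighted energy with a discontinuous coupling is standard in distributed tracking [10], and [1] does so for its reduced system. Adding a Lyapunov function of the zero dynamics to an output energy is the usual construction in feedback passivation [11]. The compactness step is Finsler's lemma [12]. Our contribution is to combine these so that the full error system is handled at once.

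### B. Main Contributions and Organization

1. Under the graph, subspace and linear-gain hypotheses of [1, Theorem 2], we prove exponential convergence whenever the discontinuous gains dominate the unknown inputs (Theorem 2). The proof removes the first three stages above. Its only outside tool is the Lyapunov equation for a Hurwitz matrix.
2. The bound on the discontinuous gains printed in [1] is not sufficient in general, so that theorem cannot be proved verbatim. Our bound is also necessary (Corollary 1). Hence Theorem 2 gives the printed conclusion for every plant and choice of gains for which it is true.
3. For completeness, we prove the other two theorems of [1], on the construction of $\mathscr W_{g,i}^*$ (Theorem 1) and on the discrete-time observer (Theorem 3). The proof of Theorem 2 uses neither.

Section II sets up the problem, Section III constructs the subspaces, and Section IV analyzes the observers. Section V gives the counterexample, and Section VI concludes.

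## II. Preliminaries and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. Empty matrices have norm zero. The spectrum of a map is $\kappa(\cdot)$, and $\sigma_{\min}$ is the least singular value.

Fix a partition $\mathbb C=\mathbb C_g\cup\mathbb C_b$ that is symmetric under conjugation. The good region $\mathbb C_g$ contains a real number. It lies in the open left half-plane for (1) and in the open unit disc for (2).

### B. Problem Setup

The communication graph has adjacency matrix $[a_{ij}]$ and Laplacian $\mathcal L$.

**Assumption 1.** The graph is undirected and connected.

Let $\hat x_i$ be the estimate at node $i$. Put $e_i=x-\hat x_i$, $e=\operatorname{col}(e_1,\dots,e_N)$ and $H=\mathcal L\otimes I_n$. Then $H$ is symmetric and

$$e^\top He=\sum_{i<j}a_{ij}\|e_i-e_j\|^2. \tag{5}$$

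Under Assumption 1, this vanishes only when $e_1=\dots=e_N$.

In continuous time the goal is $e(t)\to0$. In discrete time it is an asymptotic bound on $e$ that improves with the number of communication rounds.

## III. Geometric Subspace Decomposition

This section concerns one node, so we drop the index $i$ and write $A_L=A+LC$. A reader interested only in convergence may go to Section IV.

### A. Basic Elements

A subspace $\mathscr V$ is *$(C,A)$-invariant* if $A_L\mathscr V\subseteq\mathscr V$ for some $L$, called a *friend* of $\mathscr V$. The largest $A_L$-invariant subspace of $\mathscr K$ is denoted by $\langle\mathscr K\,|\,A_L\rangle$. An *unobservability subspace* is one of the form $\langle\operatorname{Ker}MC\,|\,A_L\rangle$, with $M$ a linear map of the output space to itself.

We use two textbook facts [13].

- There is a smallest $(C,A)$-invariant subspace $\mathscr W^*$ containing $\operatorname{Im}\bar B$.
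- If the unobservable eigenvalues of a real pair lie in $\mathbb C_g$, then some real output injection places its whole spectrum in $\mathbb C_g$.

### B. Subspace Decomposition

Let $\underline{\mathscr W}_g$ be the family of subspaces $\mathscr V\supseteq\operatorname{Im}\bar B$ that have a friend $K$ with $\kappa(A_K|\mathscr X/\mathscr V)\subset\mathbb C_g$.

Fix a friend $L$ of $\mathscr W^*$. Let $\mathscr S^*$ be the smallest unobservability subspace containing $\operatorname{Im}\bar B$. The proof below shows that it exists, contains $\mathscr W^*$ and is $A_L$-invariant. Let $\beta_b$ be the factor of the minimal polynomial of $A_L|\mathscr S^*/\mathscr W^*$ that collects the zeros in $\mathbb C_b$.

The next result is [1, Theorem 1]. As [2] points out, it is dual to a result in [13, Section 5.6].

**Theorem 1.** *The smallest member of $\underline{\mathscr W}_g$ is*

$$\mathscr W_g^*=\{x\in\mathscr S^*:\ \beta_b(A_L)x\in\mathscr W^*\}. \tag{6}$$

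*Proof.* Choose $M$ with $\operatorname{Ker}M=C\mathscr W^*$, and put $\mathscr T=\langle\operatorname{Ker}MC\,|\,A_L\rangle$. Then $\mathscr W^*\subseteq\mathscr T$ and $C\mathscr T=C\mathscr W^*$. Any $A_K$-invariant subspace $\mathscr V\supseteq\operatorname{Im}\bar B$ contains $\mathscr W^*$, so

$$(A_K-A_L)\mathscr T=(K-L)C\mathscr W^*=(A_K-A_L)\mathscr W^*\subseteq\mathscr V. \tag{7}$$

*Identification of $\mathscr S^*$.* Suppose $\mathscr V=\langle\operatorname{Ker}M'C\,|\,A_K\rangle$ contains $\operatorname{Im}\bar B$. By (7), $\mathscr T+\mathscr V$ is $A_K$-invariant. It lies in $\operatorname{Ker}M'C$ because $C\mathscr T\subseteq C\mathscr V$. Hence $\mathscr T\subseteq\mathscr V$, which proves $\mathscr S^*=\mathscr T$.

*Minimality.* Let $\mathscr V\in\underline{\mathscr W}_g$, with $K$ as in the definition. By (7) and induction, $A_K^jx\equiv A_L^jx \pmod{\mathscr V}$ for $x\in\mathscr T$ and $j\ge0$. For $x\in\mathscr W_g^*$ this gives $\beta_b(A_K)x\in\mathscr V$. Since $\beta_b(A_K)$ is invertible on $\mathscr X/\mathscr V$, we get $x\in\mathscr V$.

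*Membership.* The subspace $\mathscr W_g^*$ contains $\operatorname{Im}\bar B$, is $A_L$-invariant and lies in $\operatorname{Ker}MC$. So $(MC,A_L)$ induces a pair on $\mathscr X/\mathscr W_g^*$. Its unobservable subspace is $\mathscr T/\mathscr W_g^*$, on which the spectrum lies in $\mathbb C_g$ by (6). Choose an output injection placing the spectrum of this pair in $\mathbb C_g$, and lift it to a map $G$ into $\mathscr X$. Then $K=L+GM$ is the required friend. ∎

## IV. Analysis of the Distributed Observers

At node $i$, let $L_i$ be any friend of $\mathscr W_{g,i}^*$ such that $A_i=A+L_iC_i$ has its spectrum on $\mathscr X/\mathscr W_{g,i}^*$ in $\mathbb C_g$. Let the columns of $W_i$ be an orthonormal basis of $\mathscr W_{g,i}^*$, and let the rows of $P_i$ be an orthonormal basis of its orthogonal complement.

Write $\mathbf A$, $W$, $P$ for the block diagonal matrices with blocks $A_i$, $W_i$, $P_i$. Put $\tilde A=W^\top\mathbf AW$ and $\bar A=P\mathbf AP^\top$. By these definitions,

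$$\operatorname{Ker}P=\operatorname{Im}W,\quad \mathbf AW=W\tilde A,\quad P\mathbf A=\bar AP,\quad \bar B_i=W_iW_i^\top\bar B_i, \tag{8}$$

and $\kappa(\bar A)\subset\mathbb C_g$. The minimality of $\mathscr W_{g,i}^*$ is not used below.

### A. Continuous-Time Systems

The observer of [1], with gains $\chi_i,\gamma_i>0$, is

$$\begin{aligned}
\dot{\hat x}_i&=A_i\hat x_i-L_iy_i+B_iu_i+W_i\big(\chi_is_i+\gamma_i\operatorname{sign}(s_i)\big),\\
s_i&=W_i^\top\sum_ja_{ij}(\hat x_j-\hat x_i).
\end{aligned} \tag{9}$$

Inputs are measurable and locally bounded. A *solution* is a locally absolutely continuous function that satisfies (9) almost everywhere, where each $\operatorname{sign}(0)$ may take any value in $[-1,1]$. Such solutions exist for all $t\ge0$ and include all Filippov solutions [14].

Stack the $s_i$ into $s$. By (3) and (8), the error satisfies

$$\begin{gathered}
\dot e=\mathbf Ae+Wv,\qquad s=W^\top He,\\
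v_i=W_i^\top\bar B_i\bar u_i-\chi_is_i-\gamma_i\operatorname{sign}(s_i).
\end{gathered} \tag{10}$$

**Assumption 2.** $\bigcap_{i=1}^N\mathscr W_{g,i}^*=0$.

**Assumption 3.** $\|\bar u_i(t)\|_\infty\le\bar u_{\max}$ for all $i$ and $t$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then $\Theta=W^\top HW$ is positive definite. Suppose that, for every $i$,*

$$\chi_i>\|\tilde A\|/\sigma_{\min}(\Theta), \tag{11}$$

$$\gamma_i\ge\|W_i^\top\bar B_i\bar u_i(t)\|_\infty\quad\text{for almost all }t. \tag{12}$$

*Then every solution of (1), (9) satisfies $\|e(t)\|\le c\exp(-\lambda t)\|e(0)\|$, where $c,\lambda>0$ depend neither on $u$ nor on the $\gamma_i$. Under Assumption 3, condition (12) holds whenever*

$$\gamma_i\ge\bar u_{\max}\|W_i^\top\bar B_i\|_\infty. \tag{13}$$

If $W$ has no columns, (11) is void.

*Proof.* Let $Q\succ0$ solve $\bar A^\top Q+Q\bar A=-I$. For a constant $k>0$ to be chosen, put

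$$V(e)=e^\top He+k\,(Pe)^\top Q(Pe). \tag{14}$$

If $V(e)=0$, then all $e_i$ are equal by (5), and $e_i\in\mathscr W_{g,i}^*$ for each $i$ because $Pe=0$. Assumption 2 gives $e=0$. So $V$ is positive definite, and so is $\Theta$, since $\xi^\top\Theta\xi=V(W\xi)$.

Let $\chi=\min_i\chi_i$. We have $s_i^\top\operatorname{sign}(s_i)=\|s_i\|_1$, so (12) gives $s^\top v\le-\chi\|s\|^2$. Also $P\dot e=\bar APe$ by (8). Therefore, almost everywhere,

$$\dot V=2e^\top H\mathbf Ae+2s^\top v-k\|Pe\|^2\le 2q(e)-k\|Pe\|^2, \tag{15}$$

where $q(e)=e^\top H\mathbf Ae-\chi\|W^\top He\|^2$.

The quadratic form $q$ is negative on $\operatorname{Ker}P\setminus\{0\}$. Indeed, for $e=W\xi\ne0$ we have $s=\Theta\xi\neq0$, and (8) and (11) give

$$q(e)=s^\top\tilde A\xi-\chi\|s\|^2\le\Big(\frac{\|\tilde A\|}{\sigma_{\min}(\Theta)}-\chi\Big)\|s\|^2<0.$$

Thus $Pe\neq0$ on the compact set $\{e:\|e\|=1,\ q(e)\ge0\}$, and we may choose $k$ to exceed $2q(e)/\|Pe\|^2$ throughout that set. The right side of (15) is then a negative definite quadratic form. Hence $\dot V\le-2\lambda V$ for some $\lambda>0$, which gives the exponential bound.

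Finally, (13) implies (12) under Assumption 3, by the definition of the induced norm. ∎

**Remark 1.** Differentiating $e^\top He$ produces exactly the vector $s$ that appears inside the sign function, including the contribution of $Pe$. This is why nothing has to be discarded, and why (12) needs no margin for transients.

**Corollary 1 (Necessity).** *Let all $\chi_i,\gamma_i$ be positive.*

*(a) If (13) fails at some node, there is a constant input satisfying Assumption 3 for which no solution has $e(t)\to0$.*

*(b) If Assumption 2 fails, then $\Theta$ is singular, and (10) with $u=0$ has a nonzero constant solution.*

*Proof.* (a) Choose a column $w$ of $W_i$ with

$$\delta:=\bar u_{\max}\|\bar B_i^\top w\|_1-\gamma_i>0.$$

Take $\bar u_i=\bar u_{\max}\operatorname{sign}(\bar B_i^\top w)$ and $u_i=0$. By (10),

$$\tfrac{d}{dt}\,w^\top e_i\ge\delta-c'\|e\|$$

for a constant $c'$. If $e\to0$, then $w^\top e_i\to\infty$, a contradiction.

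(b) Take $\eta\ne0$ in the intersection and set every $e_i=\eta$. Then $e=W\xi$ for some $\xi\neq0$, and $s=\Theta\xi=0$. Scale $\eta$ so that all entries of $\gamma_i^{-1}W_i^\top A_i\eta$ lie in $[-1,1]$, and use these entries as the values of $\operatorname{sign}(s_i)$. Since $A_i\eta\in\operatorname{Im}W_i$, this gives $\dot e_i=0$. ∎

The constant solution in (b) is a solution in the sense defined after (9). We do not claim that it is always a Filippov solution.

**Remark 2 (Relation to the printed theorem).** Theorem 2 of [1] assumes Assumptions 1–3, condition (11), and

$$\gamma_i>\bar u_{\max}\max_j\|\bar B_j\|_1\max_j\|W_j\|_\infty. \tag{16}$$

No entry of $W_i$ exceeds $\|W_i\|_\infty$ in modulus, so

$$\|W_i^\top\bar B_i\bar u_i\|_\infty\le\|W_i\|_\infty\|\bar B_i\|_1\|\bar u_i\|_1.$$

Thus (16) implies (12) if $\bar u_{\max}$ bounds the 1-norms of the $\bar u_i$. In particular, it does so under Assumption 3 when each node has at most one unknown input. The estimate in [1] uses the induced $\infty$-norm of the row vector $\bar u^\top$, which is a 1-norm and is not bounded by $\bar u_{\max}$ under Assumption 3.

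For gains satisfying (11) and (16), there are therefore two cases. If (13) holds at every node, Theorem 2 gives the conclusion of [1], with an exponential rate. Otherwise that conclusion is false by Corollary 1(a). Section V shows that the second case occurs.

### B. Discrete-Time Systems

Let $N\ge2$, and let $\lambda_2$ and $\lambda_N$ be the smallest and largest nonzero eigenvalues of $\mathcal L$. Put

$$\mathbf W=I_N-\frac{2\mathcal L}{\lambda_2+\lambda_N},\qquad r=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}<1.$$

**Assumption 4.** $\bigcap_{i=1}^N(\operatorname{Ker}P_i\cap\operatorname{Ker}C_i)=0$.

This says that the $P_i$ and $C_i$, stacked together, have a left inverse. So we can choose $E_i,F_i$ with $\sum_i(E_iP_i+F_iC_i)=I_n$. The pseudoinverse used in [1] is one such choice. With $d\ge1$ communication rounds per step, the observer of [1] is

$$\begin{aligned}
z_i(t+1)&=P_iA_iP_i^\top z_i(t)-P_iL_iy_i(t)+P_iB_iu_i(t),\\
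\operatorname{col}(\hat x_i)&=N(\mathbf W^d\otimes I_n)\operatorname{col}(E_iz_i+F_iy_i).
\end{aligned} \tag{17}$$

Write $\Gamma=\operatorname{col}(E_iP_i+F_iC_i)$, $E=\operatorname{diag}(E_i)$ and $\varrho=\operatorname{col}(P_ix-z_i)$.

**Theorem 3.** *Under Assumptions 1 and 4, for any input, (2) and (17) satisfy*

$$\|e(t)\|\le N\|\Gamma\|\,r^d\|x(t)\|+N\|E\|\,\|\bar A^t\varrho(0)\|. \tag{18}$$

*In particular, $\limsup_{t\to\infty}\big(\|e(t)\|-\alpha(\|x(t)\|,d)\big)\le0$ for some class $\mathcal{KL}$ function $\alpha$.*

*Proof.* By (8), $\varrho(t+1)=\bar A\varrho(t)$. Let $J=\mathbf 1\mathbf 1^\top/N$. The choice of $E_i,F_i$ gives $N(J\otimes I_n)\Gamma x=\mathbf 1\otimes x$, so

$$e=N\big((J-\mathbf W^d)\otimes I_n\big)\Gamma x+N(\mathbf W^d\otimes I_n)E\varrho.$$

Diagonalizing $\mathcal L$ gives $\|J-\mathbf W^d\|=r^d$ and $\|\mathbf W^d\|=1$, which proves (18). Since $\bar A^t\to0$, we may take $\alpha(a,d)=N\|\Gamma\|\rho^da$ for any $\rho\in(r,1)$. ∎

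**Remark 3.** This is a condensed form of the argument for [1, Theorem 3]. The limit inequality there has a time-dependent right side, and we read it as the $\limsup$ above. We do not claim the constant $(N-1)\sqrt N$ that appears within that proof. Its derivation treats the matrices $E_iP_i+F_iC_i$ as symmetric, which they need not be.

## V. Numerical Example

We show that (16) cannot replace (13). Take two nodes joined by an edge, let $\mathbb C_g$ be the open left half-plane, and set

$$A=0_{2\times2},\quad B=\begin{bmatrix}3&3\\1&-1\end{bmatrix},\quad C_1=C_2=I_2,\quad \bar u_{\max}=1.$$

Node 1 knows neither input, so $\mathscr W_{g,1}^*=\mathbb R^2$. Take $W_1=I_2$ and $L_1=0$. Node 2 knows both inputs, so $\mathscr W_{g,2}^*=0$. Take $L_2=-I_2$.

Assumptions 1 and 2 hold, with $\Theta=I_2$ and $\tilde A=0$. Since $\|B\|_1=4$, the gains $\chi_i=1$ and $\gamma_i=5$ satisfy (11) and (16). The input $u=(1,1)^\top$ satisfies Assumption 3, and (10) becomes

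$$\dot e_1=\begin{bmatrix}6\\0\end{bmatrix}-(e_1-e_2)-5\operatorname{sign}(e_1-e_2),\qquad \dot e_2=-e_2.$$

This has the constant solution $e_1=(1,0)^\top$, $e_2=0$, even with the convention $\operatorname{sign}(0)=0$. By Corollary 1(a), no solution converges to zero for this input.

The exact condition (13) reads $\gamma_1\ge\|B\|_\infty=6$. With such a gain, Theorem 2 gives exponential convergence for every admissible input.

## VI. Concluding Remarks

The convergence of the continuous-time DUIO of [1] follows from the single quadratic form (14). Connectivity and the joint geometric condition make it positive definite, and the gain conditions (11) and (12) make it decay. The bound (13) on the discontinuous gains is exact, whereas (11) is only shown to be sufficient. The argument uses the symmetry of the Laplacian, so directed graphs are not covered.
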